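# Reversibility of sublinear expectation regression and a nonlinear Darmois–Skitovich theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical joint distribution can be conditioned on either of its variables, so it does not determine the direction of an unrestricted regression. Sublinear expectation behaves differently. Suppose that a tight sublinear distribution of $(X,Y)$ has continuous conditional expectations with the tower property, both given $X$ and given $Y$. We prove that, apart from values at which one variable determines the other, each conditional distribution is either linear or maximal. No density, moment condition or dominating measure is needed.

As an application, let $Y=m(X)+\varepsilon$, where $m$ is continuous, $X$ is nonconstant, $\varepsilon$ is independent from $X$ in Peng's sense, and one possible law of $\varepsilon$ has a positive density. Then any distribution uncertainty in $X$ or $\varepsilon$ rules out every continuous reverse model. We also prove a nonlinear Darmois–Skitovich theorem: for a class of sources that includes $G$-normal variables with $0<\underline\sigma<\overline\sigma$, a homeomorphism that preserves independence acts coordinate by coordinate. Finally, in Lipschitz models the identified direction is estimated consistently from blocks of data whose laws exhaust the uncertainty.

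*Key words:* Sublinear expectation, conditional expectation, $G$-normal, identifiability, causal order, independent components.

*Running head:* Reversibility of sublinear regression.

## 1 Introduction

A regression treats one variable as the input and the other as the response. A single probability law cannot justify this choice, because every law on $\mathbb R^2$ can be written both as $Y=f(X,\varepsilon)$ and as $X=g(Y,\eta)$ with an error independent of the input. Classical identification results therefore restrict the model. For linear models, the Darmois–Skitovich theorem identifies the direction unless the variables are normal (Kagan, Linnik and Rao, 1973; Shimizu et al., 2006). Related results hold for additive errors (Peters et al., 2014). For the same reason, independent sources cannot be recovered from an unrestricted nonlinear mixture (Hyvärinen and Pajunen, 1999).

Sublinear expectation replaces the single law by a set of laws (Peng, 2019). Lin, Shi, Wang and Yang (2013) built a linear regression on it. They took the error to be independent of the covariate in the sublinear sense, defined $\mathbb E[Y|X]$ as a supremum of conditional expectations, and studied identifiability of the coefficients. They regarded uncertainty in the covariate as an obstacle to identification. Estimation was developed further by Lin et al. (2017), Yang and Yao (2021), and Li and Yang (2026). The last paper names regression with full nonlinear independence as a direction for future work.

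These papers take the roles of the variables as given. We study the question that comes before theirs: on which variables can a sublinear expectation be conditioned at all?

The closest result in the field is due to Hu and Li (2014). If two nonconstant variables are each independent from the other, and one has distribution uncertainty, then both are maximally distributed. This is the case in which the conditional distributions do not depend on the conditioning value. Bayraktar and Munk (2015) showed that the classical links between normality, independence and linear transformations fail for $G$-normal vectors.

There is also related work in decision theory, where the tower property appears as rectangularity or m-stability (Epstein and Schneider, 2003; Delbaen, 2006). For finite partitions, under strict monotonicity or full-support assumptions, consistency with two crossing partitions is known to force additivity; see Gorman (1968), Mongin and Pivato (2015) and Ellis (2018). Those results do not cover continuous variables, mutually singular laws or maximal distributions.

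The idea that changes of distribution reveal causal or latent structure is due to earlier authors, including Tian and Pearl (2001), Hyvärinen and Morioka (2016) and Guo et al. (2023). They work with a family of environments or a prior on environments. Here only the upper expectation is given, and the sources need not be classically independent under the individual laws.

Our main result is Theorem 2.1. If continuous conditional expectations with the tower property exist in both directions, then conditional uncertainty is either absent or total, except where one variable determines the other. It has three consequences.

1. Under an overlap condition, the joint distribution of a reversible regression is linear or maximal. For tight distributions this contains the theorem of Hu and Li. For a simple linear regression with nonzero slope and nonconstant covariate and error, only the classical normal model has a linear reverse.
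2. A recursive system with continuous mechanisms, injective in their errors, has a unique order among such systems if its errors are neither linear nor maximal.
3. Under support and likelihood-ratio conditions, independent sources are identifiable from an arbitrary homeomorphic mixture, up to a transformation of each source. Their order is identified too.

Section 2 gives the model and the main theorem. Section 3 treats several variables, and Section 4 treats estimation. Examples are in Section 5. Basic facts and all proofs of the theorems are in the Appendix.

## 2 Sublinear expectation regression in two directions

### 2.1 Model

All variables take values in Polish spaces. The *distribution* of $Z$ is a functional
$$\mathbb E[\varphi(Z)]=\max_{P\in\mathcal P}P[\varphi],\qquad \varphi\in C_b,$$
where $P[\varphi]=\int\varphi\,dP$ and $\mathcal P$ is a nonempty, convex, weakly compact set of laws. Thus all distributions in this paper are tight. We call the members of $\mathcal P$ *scenarios*. The closure of the union of their supports is written $\operatorname{supp}Z$ or $\operatorname{supp}\mathcal P$.

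The distribution is *linear* if it has only one scenario. It is *maximal* if its scenarios are all the laws on some compact set. The variable is *nonconstant* if its support has at least two points.

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$. A *regression of $Y$ on $X$* is a family of distributions $\mathbb E_x$ on $\mathcal Y$, indexed by $x\in\mathcal X$, with the following property. For every $\varphi\in C_b(\mathcal X\times\mathcal Y)$, the function $x\mapsto\mathbb E_x[\varphi(x,\cdot)]$ is continuous and
$$\mathbb E[\varphi(X,Y)]=\mathbb E\big[\mathbb E_x[\varphi(x,\cdot)]_{x=X}\big]. \tag{2.1}$$
We write $K_x$ for the scenario set of $\mathbb E_x$. A regression of $X$ on $Y$ is called a *reverse regression*, and its scenario sets are written $L_y$.

Following Peng, $\varepsilon$ is *independent from* $X$ if
$$\mathbb E[\varphi(X,\varepsilon)]=\mathbb E\big[\mathbb E[\varphi(x,\varepsilon)]_{x=X}\big]\quad\text{for all }\varphi\in C_b.$$
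Every model
$$Y=f(X,\varepsilon),\qquad f\text{ continuous},\quad \varepsilon\text{ independent from }X, \tag{2.2}$$
gives a regression, in which $\mathbb E_x$ is the distribution of $f(x,\varepsilon)$. Continuity in $x$ follows from tightness. In particular, this covers $Y=\beta'X+\varepsilon$ with mean or variance uncertainty.

### 2.2 Reversible regression

Suppose that both regressions exist. The values at which one variable determines the other are
$$D_X=\{x:K_x\text{ consists of one point mass}\},\qquad D_Y=\{y:L_y\text{ consists of one point mass}\}.$$
Let $O_X$ be the set of $x$ for which the laws in $K_x$ do not all have the same restriction to $\mathcal Y\setminus D_Y$. Define $O_Y$ symmetrically.

**Theorem 2.1** *Suppose that a regression of $Y$ on $X$ and a reverse regression both exist.*

*(1) If $x\in O_X\cap\operatorname{supp}X$, then $K_x$ contains the point mass $\delta_y$ for every $y\in\operatorname{supp}K_x\setminus D_Y$. In particular, if $D_Y$ is empty, then $\mathbb E_x$ is linear or maximal for every $x\in\operatorname{supp}X$.*

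*(2) Under every scenario, almost surely on $\{X\notin D_X,\ Y\notin D_Y\}$, we have $X\in O_X$ if and only if $Y\in O_Y$.*

**Corollary 2.1** *In model (2.2), let $f(x,\cdot)$ be injective for every $x$. If there is a reverse regression with $D_Y=\emptyset$, then $\varepsilon$ is linear or maximal.*

For a conclusion about the joint distribution we use an overlap condition.

- *C1.* $X$ and $Y$ are nonconstant. There are a law $\lambda$ with support $\operatorname{supp}Y$ and a Borel kernel $k^0$ such that, for every $x\in\operatorname{supp}X$, the law $k^0_x$ belongs to $K_x$ and is equivalent to $\lambda$.

This restricts only one law in each $K_x$. The others may be singular.

**Theorem 2.2** *Suppose that a regression of $Y$ on $X$ satisfies C1. If a reverse regression exists, then the distribution of $(X,Y)$ is linear or maximal. If $\operatorname{supp}Y$ is also noncompact, the distribution is linear.*

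**Remark 2.1**

(1) Let $Y=m(X)+\varepsilon$ be a real-valued instance of (2.2), with $X$ nonconstant. Suppose that one scenario of $\varepsilon$ has an everywhere positive Lebesgue density. Then C1 holds and $\operatorname{supp}Y=\mathbb R$. So if either $X$ or $\varepsilon$ has any distribution uncertainty, no model $X=g(Y,\eta)$ of type (2.2) gives the same joint distribution.

(2) If $X$ and $Y$ are nonconstant and each is independent from the other, C1 holds with $k_x^0=\lambda$, a scenario of $Y$ with full support. Theorem 2.2 then gives the theorem of Hu and Li.

(3) A supremum of conditional expectations can be written down in either direction. The theorems concern whether it can be continuous and satisfy (2.1) in both.

(4) The idea of the proof is as follows. Take a scenario that attains a conditional expectation given $X$ on a set $A$. If the reverse regression exists, its conditional law given $Y$ must be pointwise extremal on $A$, wherever the test function differs from its conditional mean. But by Bayes' formula that law also depends on choices made outside $A$, and those choices are free.

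### 2.3 Linear regression

When both models are linear, no overlap condition is needed.

**Theorem 2.3** *Let $X$ and $\varepsilon$ be real and nonconstant, with $\varepsilon$ independent from $X$. Let $Y=\beta X+\varepsilon$ with $\beta\ne0$. There exists $\gamma$ such that $X-\gamma Y$ is independent from $Y$ if and only if $X$ and $\varepsilon$ are both linear and classically normal.*

Thus the exceptional case is the same as in classical theory. The $G$-normal distribution does not take over the exceptional role of the normal law.

## 3 Causal order and independent components

Variables $\xi_1,\dots,\xi_d$ are *sequentially independent* if each $\xi_j$ is independent from $(\xi_1,\dots,\xi_{j-1})$. A *recursive system* for real variables $Z_1,\dots,Z_d$, in this order, is a representation
$$Z_j=f_j(Z_1,\dots,Z_{j-1},\varepsilon_j),\qquad j=1,\dots,d. \tag{3.1}$$
Here the errors are nonconstant and sequentially independent, and each $f_j$ is continuous and injective in its last argument.

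**Theorem 3.1** *Suppose that none of $\varepsilon_2,\dots,\varepsilon_d$ in (3.1) is linear or maximal. Then every recursive system that gives the same distribution of $(Z_1,\dots,Z_d)$ takes the variables in the same order.*

We next allow the sources to be hidden by an arbitrary change of coordinates. The condition on a real source is the following.

- *C2.* Every scenario has support $\mathbb R$. There are scenarios $\mu$ and $\mu'$ with $d\mu'=r\,d\mu$, where $r$ is continuous and is not constant on any open interval.

**Theorem 3.2** *Let $\xi_1,\dots,\xi_d$ be real and sequentially independent. Let $\Phi$ be a homeomorphism of $\mathbb R^d$ onto itself such that the coordinates of $\Phi(\xi)$ are sequentially independent.*

*(1) If every $\xi_j$ satisfies C2, then*
$$\Phi(s_1,\dots,s_d)=(\phi_1(s_1),\dots,\phi_d(s_d))$$
*for homeomorphisms $\phi_j$ of $\mathbb R$.*

*(2) If $\Phi$ is linear and no $\xi_j$ is linear or maximal, then $\Phi$ is diagonal.*

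**Remark 3.1**

(1) Both conclusions fail for classical sources, as rotations of a standard normal vector show. Part (1) needs no smoothness of $\Phi$, and it assumes nothing about the new coordinates except their independence.

(2) The theorem concerns invertible mixtures. We do not treat the version of the Darmois–Skitovich theorem with more sources than linear forms.

## 4 Estimation of the direction

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. We use block sampling, as Lin et al. (2013) do.

- *C3.* There are scenarios $P_1,P_2,\dots$ with $\sup_iP_i[\varphi]=\mathbb E[\varphi(X,Y)]$ for all $\varphi\in C_b$. For each $i\le m$, the observations $(X_{ij},Y_{ij})$, $j\le n$, are i.i.d. with law $P_i$.

Put
$$\hat{\mathbb E}[\varphi]=\max_{i\le m}\frac1n\sum_{j=1}^n\varphi(X_{ij},Y_{ij}),\qquad
\Delta(\mathbb E,\mathbb E')=\sup_\varphi|\mathbb E[\varphi]-\mathbb E'[\varphi]|,$$
where the supremum is over 1-Lipschitz functions bounded by 1.

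Fix $M>0$. Let $\mathcal M_{X\to Y}$ consist of the distributions given by (2.2) in which $\varepsilon\in\mathbb R^q$, $f$ is $M$-Lipschitz, $|f(0,0)|\le M$, and all scenarios of $X$ and $\varepsilon$ have first absolute moment at most $M$. Define $\mathcal M_{Y\to X}$ symmetrically. We select the class that is nearer to $\hat{\mathbb E}$.

**Theorem 4.1** *Suppose that the true distribution lies in $\mathcal M_{X\to Y}$, satisfies C1, and is neither linear nor maximal. If C3 holds, $m\to\infty$ and $(\log m)/n\to0$, then with probability tending to one*
$$\Delta(\hat{\mathbb E},\mathcal M_{X\to Y})<\Delta(\hat{\mathbb E},\mathcal M_{Y\to X}).$$

**Remark 4.1** Condition C3 is substantial. The blocks must explore the whole uncertainty, including error laws that depend on the covariate. The theorem gives consistency only, with no rate and no efficient algorithm.

## 5 Examples

*Example 1 (sources satisfying C2).* The set of mixtures of two distinct nondegenerate normal laws satisfies C2. So does the $G$-normal distribution with $0<\underline\sigma<\overline\sigma$.

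To see this, recall that its scenario set is the closed convex hull of the laws of $V_1$, where $V_t=\int_0^t\sigma_s\,dW_s$ and $\sigma$ is progressively measurable with values in $[\underline\sigma,\overline\sigma]$ (Denis, Hu and Peng, 2011). The two extreme constant volatilities give the required likelihood ratio.

For the support, fix $a\in\mathbb R$ and $\delta>0$, and put $u_t=(\delta^2-(V_t-at)^2)^+$. By Itô's formula, the drift of $u_t^3$ is at least
$$12\underline\sigma^2\delta^2u_t-Cu_t^2\ge-C'u_t^3,$$
with constants that do not depend on the process $\sigma$. Hence $E[u_1^3]\ge e^{-C'}\delta^6$. This bound passes to the closed convex hull, so every scenario charges $(a-\delta,a+\delta)$.

*Example 2 (both alternatives occur).* Let $\mathcal X=\mathcal Y=[0,1]\cup[2,3]$. With an uncertain probability in $[1/3,2/3]$, let $(X,Y)$ be uniform on $[0,1]^2$. Otherwise let it have an arbitrary law on $[2,3]^2$. Both regressions exist. They are linear on the first square and maximal on the second. So C1 cannot be dropped from Theorem 2.2.

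*Example 3 (the set $D_Y$ is needed).* Let $X\in\{0,3\}$ and $Y=X+\varepsilon$, where $\varepsilon$ is independent from $X$ and has any distribution on $[-1,1]$. Then $X$ is a continuous function of $Y$, so a reverse regression exists.

*Example 4 (uncertainty is needed everywhere in C2).* Suppose that all scenarios of sequentially independent $\xi_1,\xi_2$ agree with $N(0,1)$ on $[-1,1]$. Rotate the circle of radius $t$ about the origin through the angle $(1-t)^+$. This homeomorphism preserves every joint scenario, but it does not act coordinatewise.

## 6 Appendix

### 6.1 Basic facts on sublinear distributions

By the separation theorem, a law $P$ is a scenario exactly when $P[\varphi]\le\mathbb E[\varphi]$ for all $\varphi\in C_b$. Countable mixtures of scenarios are therefore scenarios. Mixing a dense sequence gives a scenario with full support. The scenarios of a continuous image are the images of the scenarios. A scenario set that contains every point mass on its support is maximal.

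We write $P_X$ for a marginal, $P(\cdot|x)$ for a conditional law, and $\alpha\otimes k$ for the law with marginal $\alpha$ and conditional kernel $k$. Part (a) below is the familiar equivalence of the tower property with rectangularity.

**Lemma 6.1** *Suppose that a regression of $Y$ on $X$ exists.*

*(a) $P$ is a scenario of $(X,Y)$ if and only if $P_X$ is a scenario of $X$ and $P(\cdot|x)\in K_x$ for $P_X$-almost every $x$.*

*(b) There are Borel kernels $k^1,k^2,\dots$ such that $\{k^j_x\}_j$ is a dense subset of $K_x$ for every $x$.*

*(c) The joint distribution determines $K_x$ for every $x\in\operatorname{supp}X$.*

*(d) For each scenario $\alpha$ of $X$ and each $\phi\in C_b(\mathcal Y)$, some scenario $P$ has $P_X=\alpha$ and $P[\phi|x]=\mathbb E_x[\phi]$ almost everywhere.*

**Proof.** Take a metric compactification $\overline{\mathcal Y}$ and a dense sequence $(\phi_i)$ in $C(\overline{\mathcal Y})$. By separation, $\nu\in K_x$ exactly when $\nu[\phi_i]\le\mathbb E_x[\phi_i]$ for all $i$.

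(a) The two conditions and (2.1) give $P[\varphi]\le\mathbb E[\varphi]$, so $P$ is a scenario. Conversely, for $0\le a\in C_b(\mathcal X)$, equation (2.1) shows that $a(x)(\phi_i(y)-\mathbb E_x[\phi_i])$ has sublinear expectation zero. So every scenario satisfies $P[\phi_i|x]\le\mathbb E_x[\phi_i]$ almost everywhere.

(b) Embed the laws on $\overline{\mathcal Y}$ affinely and homeomorphically in $\ell^2$ by
$$\nu\mapsto\big(2^{-i}\nu[\phi_i]/(1+\|\phi_i\|_\infty)\big)_i.$$
In each direction, the support function of the compact convex set $K_x$ is continuous in $x$. Hence $x\mapsto\operatorname{dist}(z,K_x)$ is Borel for every $z\in\ell^2$. Castaing's theorem says that nonempty closed subsets of a Polish space with this measurability property have a dense sequence of Borel selections (Aliprantis and Border, 2006, Chapter 18).

(c) Let $K'_x$ come from another regression, and let $\alpha$ be a scenario of $X$ with full support. Applying (a) to $\alpha\otimes k^j$ gives $K_x\subset K'_x$ almost everywhere. Symmetry and continuity finish the proof.

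(d) At each $x$ choose the first $k^j_x$ with $k^j_x[\phi]\ge\mathbb E_x[\phi]-1/n$. Together with $\alpha$, this gives a scenario. Take a weak limit point as $n\to\infty$ and use (a). $\Box$

### 6.2 Proofs

**Proof of Theorem 2.1.** The set $D_X$ is closed, because $x\in D_X$ exactly when $\mathbb E_x[(\phi-\mathbb E_x[\phi])^2]=0$ for all $\phi\in C_b$. The same holds for $D_Y$. The set $O_X$ is open, because $x\in O_X$ exactly when $\mathbb E_x[\phi]+\mathbb E_x[-\phi]>0$ for some $\phi\in C_b$ that vanishes on $D_Y$. Also $O_X\cap D_X=\emptyset$. The same statements hold for $O_Y$.

*Step 1: a dominating scenario.* Let $k^j$ and $\ell^j$ be the kernels of Lemma 6.1(b) for the two regressions. For a scenario $Q$, put
$$TQ=\sum_{j\ge1}2^{-j-1}\big(Q_X\otimes k^j+Q_Y\otimes\ell^j\big),$$
where both terms are read as laws of $(X,Y)$. By Lemma 6.1(a), $TQ$ is a scenario.

Given a scenario $P_0$, let $P=\sum_{i\ge0}2^{-i-1}T^iP_0$. Then $P$ is a scenario and $P=\frac12P_0+\frac12TP$. So $P_0$, $P_X\otimes k^j$ and $P_Y\otimes\ell^j$ all have bounded densities with respect to $P$. In particular $k^j_x\ll P(\cdot|x)$ for all $j$, almost everywhere. It follows that, almost everywhere,
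$$P(\cdot|x)\text{ is a point mass}\iff x\in D_X, \tag{6.1}$$
and likewise for $y$.

Until Step 5, relations hold $P$-almost surely. We write $E_X$ and $E_Y$ for the conditional expectations under $P$. For Borel sets $A\subset\mathcal X$ and $B\subset\mathcal Y$, we write $1_A=1_A(X)$ and $1_B=1_B(Y)$.

*Step 2: the space of perturbations.* Let
$$H=\{h:\ |h|\le\tfrac12,\ (1+h)P\text{ is a scenario}\},$$
and let $U$ be the closed linear span of $H$ in $L^2(P)$. By convexity, $q-1\in U$ whenever $q$ is bounded and $qP$ is a scenario.

For $h\in H$, the density $1+\frac12 1_A(h-E_Xh)$ has marginal $P_X$. On $A$, its conditional law mixes those of $P$ and $(1+h)P$, with weight $\frac12(1+E_Xh)$ on the second. So it defines a scenario. Hence $U$ is invariant under every orthogonal projection $1_A(I-E_X)$, and so is $U^\perp$. Consequently
$$\ker E_X=U_X\oplus W_X,\qquad U_X=U\cap\ker E_X,\quad W_X=U^\perp\cap\ker E_X.$$
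Both summands are stable under multiplication by $1_A$, and $U_X=(I-E_X)U$. Define $U_Y$ and $W_Y$ in the same way.

If $u\in U_X$ and $w\in W_Y$, then $P[1_A1_Buw]=0$ for all $A$ and $B$. Rectangles determine a signed measure, so $uw=0$. The same holds for $u\in U_Y$ and $w\in W_X$.

For a closed subspace $V$, let $c(V)$ be the union of the events $\{v\ne0\}$ over a countable dense subset of $V$. Put $\Gamma=\{X\notin D_X,\ Y\notin D_Y\}$. If $1_B-E_X1_B$ vanishes for every $B$ in a countable base, then $P(\cdot|X)=\delta_Y$. So (6.1) gives $\Gamma\subset c(U_X)\cup c(W_X)$, and similarly $\Gamma\subset c(U_Y)\cup c(W_Y)$. Therefore
$$\Gamma\cap c(U_X)\subset\Gamma\setminus c(W_Y)\subset\Gamma\cap c(U_Y)\subset\Gamma\setminus c(W_X)\subset\Gamma\cap c(U_X).$$
All these events are equal. Call their common value $S$, and put $R=\Gamma\setminus S$. Then
$$U_X\text{ and }U_Y\text{ vanish on }R,\qquad W_X\text{ and }W_Y\text{ vanish on }S. \tag{6.2}$$

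The function $P(R|X)1_S-P(S|X)1_R$ lies in $\ker E_X$. Write it as $u+w$, with $u\in U_X$ and $w\in W_X$. We have $uw=0$ on $\Gamma$ and $uw=-u^2$ off $\Gamma$. Orthogonality forces $u=0$ off $\Gamma$, so $u=P(R|X)1_S$. Since $E_Xu=0$,
$$P(R|X)\,P(S|X)=0. \tag{6.3}$$

The functions $d(P_X\otimes k^j)/dP-1$ belong to $U_X$. If $x\in O_X$, then some $k_x^j$ differs from $P(\cdot|x)$ off $D_Y$. So $P(S|X)>0$ on $\{X\in O_X\}$, and (6.3) gives $\Gamma\cap\{X\in O_X\}\subset S$.

Conversely, if $x\notin O_X$, all laws in $K_x$ agree off $D_Y$. So for $h\in H$, the function $h-E_Xh$ vanishes on $\{X\notin O_X,\ Y\notin D_Y\}$, and hence so does all of $U_X$. Together with the symmetric argument, this gives
$$S=\Gamma\cap\{X\in O_X\}=\Gamma\cap\{Y\in O_Y\}. \tag{6.4}$$
Since $P_0\ll P$ and $P_0$ was arbitrary, part (2) follows.

*Step 3: an identity for optimal scenarios.* Fix $\phi\in C_b(\mathcal Y)$ and a scenario $\alpha$ of $X$ with full support. Take $P_0$ from Lemma 6.1(d), and build $P$ from it as in Step 1. Put
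$$\psi(x,y)=\phi(y)-\mathbb E_x[\phi],\qquad r=\frac{dP_0}{dP},\qquad F=S\cap\{r\psi\ne0\}.$$
Let $A_0=O_X\cap\{E_Xr>0\}$, so that $F\subset\{X\in A_0\}$. For Borel $A\subset A_0$ and $h\in H$, define
$$q=1_A\frac{r}{E_Xr}+1_{A^c},\qquad q'=1_A\,q\,(1+E_Xh)+1_{A^c}(1+h).$$
By Lemma 6.1(a), $qP$ and $q'P$ are scenarios. On $A$, both have the conditional law of $P_0$, under which $\psi$ has mean zero. Also $q/2\le q'\le3q/2$. Put $\rho=E_Yq'/E_Yq$, with $\rho=1$ where $E_Yq=0$.

For Borel $B\subset\mathcal Y$, consider the density $q+1_B(q'/\rho-q)$. It has the $Y$-marginal of $qP$. Its conditional law given $Y$ is that of $q'P$ on $B$ and that of $qP$ off $B$. So it defines a scenario, by Lemma 6.1(a) for the reverse regression.

For Borel $A'\subset A$, every scenario gives $1_{A'}\psi$ a nonpositive mean, while $qP$ gives it mean zero. Hence
$$P\big[1_{A'}1_B\,\psi\,(q'/\rho-q)\big]\le0.$$
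A signed measure that is nonpositive on rectangles is nonpositive. So $\psi(q'-\rho q)\le0$ on $\{X\in A\}$. Exchanging $q$ and $q'$ gives the opposite inequality. On $F\cap\{X\in A\}$ we therefore have $\rho=1+E_Xh$, that is,
$$(E_Yq)(E_Xh)=E_Y\big[1_A\,q\,E_Xh+1_{A^c}h\big]\quad\text{on }F\cap\{X\in A\}. \tag{6.5}$$
Both sides are linear in $h$. Since $E_Xq=1$, both are continuous from $L^2(P)$ to convergence in probability. Thus (6.5) holds for every $h\in U$.

*Step 4: $P(F)=0$.* First take $h=1_{A^c}u$ with $u\in U_X$. Then (6.5) gives $E_Y[1_{A^c}u]=0$ on $\{Y\in B\}$, where
$$B=\{y:P(F\cap\{X\in A\}\mid y)>0\}.$$
So for Borel $B'\subset B$, the function $1_{A^c}(1_{B'}-E_X1_{B'})$ is orthogonal to $U_X$. It lies in $\ker E_X$, hence in $W_X$, and so it vanishes on $S$.

Let $B'$ run through the intersections of $B$ with a countable base. We obtain $P(\cdot|X)=\delta_Y$ on $S\cap\{X\notin A,\ Y\in B\}$. By (6.1), this event is null.

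Since $F\subset S$, we have $Y\in O_Y$ on $\{Y\in B\}$. So (6.4) gives $\{X\notin D_X,\ Y\in B\}\subset S$. Consequently
$$P(X\in A\cup D_X\mid Y)=1\quad\text{on }F\cap\{X\in A\}.$$
Now let $A$ run through the intersections of $A_0$ with a countable base. We find that, on $F$, the law $P(\cdot|Y)$ is carried by $\{X\}\cup D_X$.

Put $\pi=P(F|Y)$. Where $\pi>0$, the conditional law of $X$ therefore has two parts. One is a single atom of mass $\pi$, on which $F$ occurs. The other has mass $1-\pi$ and lies in $D_X$. By (6.1) for $Y$, we have $\pi<1$.

Next take $h=1_F-\pi$. It lies in $\ker E_Y$, and it is orthogonal to $W_Y$ by (6.2). Hence $h\in U$. On $\{X\notin D_X\}$ it equals $(1-\pi)1_F$, so $E_Xh\ge0$ on $F$. On the other hand, (6.5) with $A=A_0$ reads
$$(\pi q+1-\pi)E_Xh=\pi q\,E_Xh-\pi(1-\pi)\quad\text{on }F.$$
This gives $E_Xh=-\pi<0$ on $F$. Hence $P(F)=0$.

*Step 5: point masses.* We have shown that $\psi=0$ holds $P_0$-almost surely on $\{X\in O_X,\ Y\notin D_Y\}$. Suppose that $\phi\ge0$ and that $\phi$ vanishes on $D_Y$. Then $\psi\le0$ on $\{Y\in D_Y\}$. Since $\psi$ has conditional mean zero under $P_0$, it vanishes $P_0$-almost surely on $\{X\in O_X\}$.

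Apply this to $\phi^n$. For $\alpha$-almost every $x\in O_X$, some law in $K_x$ makes $\phi^n$ equal to the constant $\mathbb E_x[\phi^n]$. Therefore
$$\mathbb E_x[\phi]\ge\big(\mathbb E_x[\phi^n]\big)^{1/n}.$$
Both sides are continuous and $O_X$ is open, so this holds for all $x\in O_X\cap\operatorname{supp}X$.

For such an $x$, let $y\in\operatorname{supp}K_x\setminus D_Y$. Take $\phi=(1-\operatorname{dist}(\cdot,y)/\delta)^+$, with $\delta$ so small that $\phi$ vanishes on $D_Y$. The right side tends to 1 as $n\to\infty$, so $\mathbb E_x[\phi]=1$. This maximum is attained in $K_x$, and only $\delta_y$ can attain it. $\Box$

**Proof of Corollary 2.1.** Fix $x\in\operatorname{supp}X$. The continuous injection $f(x,\cdot)$ maps distinct laws to distinct laws. So if $\varepsilon$ is not linear, then $x\in O_X$. For $e\in\operatorname{supp}\varepsilon$, Theorem 2.1 gives $\delta_{f(x,e)}\in K_x$. Its only preimage is $\delta_e$, so $\varepsilon$ is maximal. $\Box$

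**Proof of Theorem 2.2.** Let $\alpha$ be a scenario of $X$ with full support. The scenario $P_0=\alpha\otimes k^0$ is equivalent to $\alpha\times\lambda$. Its conditional laws are almost everywhere equivalent to $\lambda$ and to $\alpha$, and neither of these is a point mass. Hence $\alpha(D_X)=\lambda(D_Y)=0$. By Theorem 2.1(2), $1_{O_X}(x)=1_{O_Y}(y)$ for $(\alpha\times\lambda)$-almost every $(x,y)$. So $\alpha(O_X)=\lambda(O_Y)\in\{0,1\}$.

Suppose the common value is 1. By Theorem 2.1(1), for almost every $x$ the set $K_x$ contains $\delta_y$ for a dense set of $y\in\operatorname{supp}Y$. By closedness and continuity, $\delta_y\in K_x$ for all $x\in\operatorname{supp}X$ and $y\in\operatorname{supp}Y$. In the same way $\delta_x\in L_y$. Lemma 6.1(a) shows first that $\delta_x\times(P_0)_Y$ is a scenario, and then that $\delta_x\times\delta_y$ is one. Thus the joint distribution is maximal, and $\operatorname{supp}Y$ is compact.

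Suppose the common value is 0. The open set $O_X$ then misses $\operatorname{supp}X$. Since $k^0_x(D_Y)=0$, we get $K_x=\{k^0_x\}$ on $\operatorname{supp}X$. Similarly $L_y=\{P_0(\cdot|y)\}$ for $\lambda$-almost every $y$.

Let $Q$ be any scenario, and put $\bar Q=(Q+P_0)/2$. Then $\bar Q$ is equivalent to $\bar Q_X\times\lambda$. The laws $Q$ and $\bar Q$ have the same conditional laws in both directions. So $dQ/d\bar Q$ is a function of $X$ alone and also of $Y$ alone. It is therefore constant, and $Q=P_0$. $\Box$

**Proof of Theorem 2.3.** Sufficiency is classical. For necessity, put
$$\eta=X-\gamma Y=(1-\beta\gamma)X-\gamma\varepsilon.$$
By Lemma 6.1(a), the support of an independent pair is the product of the two supports. So $\eta$ is nonconstant, and $D_X=D_Y=\emptyset$. By Theorem 2.1, $\varepsilon$ and $\eta$ are both maximal or both linear.

Suppose that both are maximal. If $\beta\gamma\ne1$, the joint support of $(X,Y)$ is compact. By the forward model, its convex hull is a nondegenerate parallelogram with edge directions $(1,\beta)$ and $(0,1)$. By the reverse model, it has an edge in direction $(1,0)$. This contradicts $\beta\ne0$.

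If $\beta\gamma=1$, apply Lemma 6.1(a) in each direction. The scenario set of $X$ is then closed under translation by $\gamma e+t$, for all $e\in\operatorname{supp}\varepsilon$ and $t\in\operatorname{supp}\eta$. One of these translations is nonzero, which contradicts tightness.

So both errors are linear. Under every scenario, $X$ is then classically independent of $\varepsilon$, and $Y$ of $\eta$. Take a scenario under which $X$ is nondegenerate. If $\gamma=0$, the law of $\beta x+\varepsilon$ would be the same for two values of $x$. If $\beta\gamma=1$, the law of $\beta X+e$ would be the same for two values of $e$. Both are impossible.

The classical Darmois–Skitovich theorem states that if two linear forms in independent variables are independent and have only nonzero coefficients, then the variables are normal, possibly degenerate (Kagan et al., 1973, Theorem 3.1.1). So $X$ and $\varepsilon$ are normal under every scenario. The laws of $\varepsilon$ and $\eta$ fix the mean and variance of $X$, so $X$ is linear. $\Box$

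**Proof of Theorem 3.1.** Suppose that another system ends with $Z_j$, where $j\ne d$. Let $X$ be the vector of all variables except $Z_d$, and $Y$ the vector of all variables except $Z_j$. System (3.1) gives $Y=f(X,\varepsilon_d)$ with $f(x,\cdot)$ injective. The other system gives a reverse model that is injective in a nonconstant error, so $D_Y=\emptyset$. This contradicts Corollary 2.1. Hence both systems end with $Z_d$. Delete that variable and repeat. $\Box$

**Proof of Theorem 3.2.** We use induction on $d$, the case $d=1$ being trivial. Put $\zeta=\Phi(\xi)$, $X=(\xi_1,\dots,\xi_{d-1})$ and $Y=(\zeta_1,\dots,\zeta_{d-1})$. Then $Y$ is a continuous function of $(X,\xi_d)$, and $X$ is a continuous function of $(Y,\zeta_d)$. So both regressions exist. Consider the fibres
$$\Lambda_x=\{x\}\times\mathbb R,\qquad \Lambda'_y=\Phi^{-1}(\{y\}\times\mathbb R).$$
If $\Lambda_x\subset\Lambda'_y$, then $\Phi(\Lambda_x)$ is both open and closed in the line $\{y\}\times\mathbb R$, so the two fibres are equal. The same holds for the reverse inclusion.

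(1) By C2 and Lemma 6.1(a), every scenario of $\xi$ has support $\mathbb R^d$. Hence so does every scenario of $\zeta$, and every scenario of $\zeta_d$ has support $\mathbb R$. It follows that
$$\delta_y\in K_x\iff\Lambda_x=\Lambda'_y\iff\delta_x\in L_y.$$

We claim that every $K_x$ has exactly one element. This is clear if $\Lambda_x$ equals some $\Lambda'_y$. Otherwise $K_x$ contains no point mass. Moreover, each $\Lambda'_y$ with $y\in D_Y$ equals some $\Lambda_{x'}$ with $x'\neq x$, so the laws in $K_x$ give no mass to $D_Y$. Theorem 2.1(1) then gives $x\notin O_X$, which proves the claim. In the same way every $L_y$ has one element.

Let $\mu_j,\mu'_j,r_j$ be given by C2, and put $\Pi=\mu_1\times\dots\times\mu_d$. For $j<d$, both $\Pi$ and $r_j(s_j)\Pi$ are scenarios of $\xi$. The laws of $(X,Y)$ that they induce have the same conditional law given $Y$. So their likelihood ratio $r_j(\xi_j)$ is $\Pi$-almost surely a function of $Y$.

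Under $\Pi$, the law of $Y$ and almost every conditional law of $\zeta_d$ have full support. By continuity, $r_j(s_j)$ is constant on every $\Lambda'_y$. This fibre is connected, and $r_j$ is constant on no open interval. So $s_j$ itself is constant on $\Lambda'_y$, for each $j<d$. The two families of fibres therefore coincide, and
$$\Phi(x,s)=(\Psi(x),\phi(x,s)),$$
where $\Psi$ and each $\phi(x,\cdot)$ are homeomorphisms. By induction, $\Psi$ acts coordinatewise.

Now $\zeta_d$ is independent from $X=\Psi^{-1}(Y)$. By Lemma 6.1(c), the distribution of $\phi(x,\xi_d)$ does not depend on $x$. By connectedness, all the maps $\phi(x,\cdot)$ have the same orientation. So for any $x,x'$, the map $\tau=\phi(x',\cdot)^{-1}\circ\phi(x,\cdot)$ is increasing and preserves the scenario set of $\xi_d$.

Let $\overline F(s)=\max_\nu\nu((-\infty,s])$, with $\nu$ ranging over that set. Then $\overline F\circ\tau=\overline F$. The maximum is attained by upper semicontinuity, and every $\nu$ has full support, so $\overline F$ is strictly increasing. Hence $\tau$ is the identity, and $\phi$ does not depend on $x$.

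(2) The support of $\xi$ is a product of sets with at least two points each, so $\zeta_d$ is nonconstant. If the lines $\Lambda_x$ and $\Lambda'_y$ were not parallel, both models would be injective in their errors. This would contradict Corollary 2.1. So
$$\Phi(x,s)=(\Psi x,\ a'x+bs),\qquad b\ne0,$$
and $\Psi$ is diagonal by induction.

As above, the distribution of $a'x+b\xi_d$ is the same for all $x\in\operatorname{supp}X$. A tight set of laws is not invariant under a nonzero translation. So $a'x$ is constant on the product set $\operatorname{supp}X$, which gives $a=0$. $\Box$

**Proof of Theorem 4.1.** We first show that both model classes are compact for $\Delta$. The laws with first absolute moment at most $M$ form a weakly compact set. Its nonempty compact convex subsets form a compact space for the Hausdorff distance induced by the bounded Lipschitz metric, and that distance dominates $\Delta$. The admissible functions $f$ are compact for locally uniform convergence.

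For a test function $\varphi$ in the definition of $\Delta$, the function $\varphi(x,f(x,e))$ is bounded by 1 and $(1+M)$-Lipschitz. So is its sublinear expectation in $e$. Hence changing the distributions of $X$ and $\varepsilon$ by $\delta_1$ and $\delta_2$ changes the joint distribution by at most $(1+M)(\delta_1+\delta_2)$. Replacing $f$ by $\tilde f$ changes it by at most
$$\sup_{|x|,|e|\le t}|f-\tilde f|+4M/t,\qquad\text{for every }t>0.$$
Each class is thus a continuous image of a compact space.

By Theorem 2.2, the true distribution $\mathbb E$ is not in $\mathcal M_{Y\to X}$. So $\delta=\Delta(\mathbb E,\mathcal M_{Y\to X})>0$, and the selection is correct whenever $\Delta(\hat{\mathbb E},\mathbb E)<\delta/2$.

Fix $\theta>0$. Choose a closed ball that has mass at least $1-\theta$ under every scenario. Choose $J$ test functions that form a uniform $\theta$-net for the test functions on that ball. By C3, for large $m$, $\max_{i\le m}P_i[\varphi]$ is within $\theta$ of $\mathbb E[\varphi]$ for each function in the net.

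Apply Hoeffding's inequality to these $J$ functions and to the indicator of the ball. With probability at least $1-2(J+1)me^{-n\theta^2/2}$, all their block averages are within $\theta$ of their means. On this event $\Delta(\hat{\mathbb E},\mathbb E)\le10\theta$. Taking $\theta<\delta/20$ completes the proof. $\Box$
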